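# The Exact Price of Cross-Fitting in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated Principal Component Regression (CPCR) fits on one half of a sample, calibrates on the other, and then lets the halves trade places. We determine how far it can be improved by any procedure that accesses the data in the same way, and we do so for all splitting schedules at once. A schedule is a finite, partially ordered family of fits on possibly overlapping subsamples. The fits and their aggregation are arbitrary, except that each fit outputs $p^{1+o(1)}$ bits. For Gaussian linear regression with $p$ proportional to $n$, we find the exact limiting optimal risk of every schedule.

The excess over the Bayes risk is governed by one number $\theta\in(0,1)$. It decays exponentially in $K$ for $K$-fold cross-fitting, but only as $(M\log M)^{-\log_2(1/\theta)}$ for $M$ repetitions of two-fold cross-fitting. In the isotropic low-noise limit near $p=n$, the normalized risk $3/8$ of tuned CPCR can be lowered to $1/5$ and no further. The lower bound rests on a number-on-the-forehead inequality for products of random matrices.

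## 1 INTRODUCTION

Many estimators are assembled from fits that each see only part of the sample. Cross-fitting is the standard example. In low dimensions, rotating the roles of the folds typically restores full-sample efficiency. When the dimension is comparable to the sample size, it need not.

Wu, Zhu, Cao and Shi (2026) use cross-fitting to repair the truncation bias of principal component regression (PCR). Their estimator, CPCR, passes a PCR fit from one half of the data to a centered ridge fit on the other half, exchanges the halves, and averages. They compute its limiting risk when the principal subspace is known, and they characterize the best penalty.

How much of that risk comes from the choice of fits, and how much is forced by the splitting? Would more folds or repeated splits remove the forced part? Answering requires a lower bound against arbitrary fits and arbitrary aggregation.

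The main obstacle is overlap. With three or more folds, or with repeated splits, different fits read partly overlapping data. The likelihood of their outputs then no longer factors over the folds, and the usual lower bounds for distributed estimation rely on that factorization.

Our contributions are as follows.

1. We find the exact optimal risk of every finite splitting schedule (Theorem 1). The lower bound allows nonlinear, randomized and computationally unbounded fits.
2. We show that the loss from splitting is, up to constants, the generating function of one combinatorial random variable (Theorem 2). This gives sharp rates in the number of folds, repetitions and fold orders (Corollary 1).
3. For the schedule of CPCR with an isotropic background, we attain the optimum by a signed combination of four centered ridge fits (Proposition 1).

### 1.1 Related Works

**Cross-fitting and ensembles.** Chernozhukov et al. (2018) popularized $K$-fold and repeated cross-fitting. In the proportional regime, Dobriban and Sheng (2020) find the best linear combination of ridge fits on disjoint folds. Du, Patil and Kuchibhotla (2023) show that tuned infinite subsample ensembles match tuned ridge. Ramchandran and Mukherjee (2026) compare pooling with ensembling under covariate shift. Like Wu et al., these authors analyze specified families of estimators. We optimize over all fits and aggregation rules.

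**Lower bounds under restricted data access.** Duchi et al. (2014) and Braverman et al. (2016) bound estimation rates for machines holding disjoint samples. Celentano, Montanari and Wu (2020) obtain exact constants for first-order algorithms. Kearns, Roth and Ryu (2026) and Bateni et al. (2026) study linear learners on a directed acyclic graph that divide the features among themselves. We know of no earlier exact lower bound for arbitrary communicating fits on overlapping subsamples.

**Techniques.** Overlapping inputs lead to the number-on-the-forehead model of Chandra, Furst and Lipton (1983). Our Lemma 1 adapts the round elimination of Viola and Wigderson (2009) from pointer jumping to Gaussian matrix products. Our general estimator is Gaussian belief propagation on non-backtracking words, as in the tree expansions of Bayati, Lelarge and Montanari (2015). The subtraction in our two-fold estimator is the cavity step of expectation propagation (Minka, 2001). The full-sample fixed point is classical (Tse and Hanly, 1999; Dobriban and Wager, 2018).

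## 2 PROBLEM FORMULATION

**Model.** We use the Gaussian case of the model of Wu et al. For $i=1,\dots,n$,
$$
y_i=x_i^\top\gamma^*+\epsilon_i,\qquad x_i\sim N(0,\Sigma),\qquad \epsilon_i\sim N(0,\sigma^2),
$$
where $\sigma>0$ and
$$
\Sigma=U\Sigma_sU^\top+V\Sigma_cV^\top,\qquad \gamma^*\sim N\big(0,\ \kappa\Pi_U+(1-\kappa)\Pi_V\big).
$$
The $x_i$, the $\epsilon_i$ and $\gamma^*$ are independent. The $p\times p$ matrix $[U,V]$ is orthogonal, $U$ has $r$ columns, and $\Sigma$ is positive definite with bounded norm. As $n\to\infty$, we assume
$$
p/n\to c\in(0,\infty),\qquad r/n\to0,\qquad (1-\kappa)(p-r)\to b\in(0,\infty).
$$
The last condition keeps the bias of CPCR of order one. The spectral distribution of $\Sigma_c$ converges to $\nu\neq\delta_0$. The risk is $\mathcal R(\hat\gamma)=\mathbb E\|\Sigma^{1/2}(\hat\gamma-\gamma^*)\|^2$.

For $s\in[0,\infty]$, define
$$
R(s)=b\int\frac{\mu}{1+sb\mu/c}\,d\nu(\mu),\qquad \phi(s)=\frac1{\sigma^2+R(s)}.
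$$
By Lemma 4, $\phi$ has a unique fixed point $s_*$, and $\theta:=\phi'(s_*)\in(0,1)$. The value $R(s_*)$ is the limiting Bayes risk without splitting.

**Definition 1 (Schedules and procedures).** A *schedule* consists of the following objects, of which only the cell sizes depend on $n$:

- a partition of the sample into cells $1,\dots,K$, with sizes $n_k/n\to w_k>0$;
- a nonempty finite partially ordered set $\mathcal F$ of *fits*;
- for each $v\in\mathcal F$, a nonempty set $A_v$ of cells that $v$ reads.

In a *$B$-bit procedure*, fit $v$ outputs $B$ bits. Its output is any measurable function of the data in $A_v$, the outputs of the fits $u<v$, and independent shared randomness. The estimator is any measurable function of all outputs and the shared randomness. These functions may depend on $\Sigma,U,\kappa$ and $\sigma$.

Some restriction on the outputs is necessary, since one real number can encode a whole fold. A budget of $p^{1+o(1)}$ bits allows each fit to pass $p^{o(1)}$ coefficient vectors at polynomial precision.

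We consider three families of schedules.

- **$K$-fold cross-fitting.** The cells are $K\ge2$ equal folds. For each $k$, one fit reads all folds except $k$, and a second fit above it reads fold $k$. Up to rounding, CPCR with the true subspace is a procedure for $K=2$.
- **Repeated cross-fitting.** Two-fold cross-fitting is run separately on $M$ balanced splits. The cells are the intersections of the halves. Independent splits correspond to $2^M$ equal cells.
- **Reordered calibration.** There are $K\ge 2$ equal folds. Each of $M$ orders of the folds gives a chain of $K$ fits, each reading one fold.

**Definition 2 (Traceable words).** A word $\omega=k_1\cdots k_m$ of cells is *traceable* if there are fits $v_1\ge\dots\ge v_m$, with repetitions allowed, such that $k_i\in A_{v_i}$ for all $i$. The empty word is traceable. A word is *reduced* if consecutive letters differ.

For a downward closed set $J\subseteq\mathcal F$, put
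$$
J_k=\{u:\ u\le v\text{ for some }v\in J\text{ with }k\in A_v\}.
$$
Write $\mathcal F_\omega=(\cdots(\mathcal F_{k_1})_{k_2}\cdots)_{k_m}$. Then $\omega$ is traceable exactly when $\mathcal F_\omega\ne\emptyset$.

## 3 METHOD

The following estimator approaches the optimum for any schedule. Fix a depth $h$ and a mesh $\eta$. Subdivide the cells so that every $w_k\le\eta$, with each fit reading the same samples as before.

**Step 1: PCR.** In each cell, regress the responses on the scores $U^\top x_i$, and call the residual vector $\tilde y_k$. Keep the coefficient vector $\hat\gamma^{\rm PCR}\in\operatorname{span}(U)$ from one cell that is read. Let $d=p-r$, and let $X_k\in\mathbb R^{d\times n_k}$ have columns $\Sigma_c^{-1/2}V^\top x_i$. Set
$$
S_k=X_kX_k^\top/n,\qquad G_k=S_k-w_kI,\qquad \Gamma=n(1-\kappa)\Sigma_c,\qquad \Lambda(s)=\Gamma(I+s\Gamma)^{-1}.
$$
Then $n^{-1}\operatorname{tr}\Lambda(s)\to R(s)$. We put $\Lambda(\infty)=0$.

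**Step 2: calibration along words.** Consider the traceable reduced words of length at most $h$. Let $N(\omega)$ be the set of $k$ for which $\omega k$ is traceable and reduced. Set $s_\omega=0$ at length $h$, and at smaller lengths set
$$
s_\omega=\sum_{k\in N(\omega)}w_k\,\phi(s_{\omega k}).\tag{1}
$$
Write $\phi_\omega,R_\omega,\Lambda_\omega$ for the values of $\phi,R,\Lambda$ at $s_\omega$. For $\omega=k_1\cdots k_m$ with prefixes $\omega_i=k_1\cdots k_i$, define the left-to-right product
$$
P_\omega=\Lambda_\emptyset\prod_{i=1}^{m-1}\big(-\phi_{\omega_i}G_{k_i}\Lambda_{\omega_i}\big).\tag{2}
$$
A chain of fits tracing $\omega$ can compute $P_\omega X_{k_m}\tilde y_{k_m}/n$ by passing one vector upward.

**Step 3: aggregation.** Sum over the traceable reduced words of lengths $1,\dots,h$:
$$
\hat\beta=\sum_\omega\phi_\omega P_\omega X_{k_m}\tilde y_{k_m}/n,\qquad \hat\gamma=\hat\gamma^{\rm PCR}+V\Sigma_c^{-1/2}\hat\beta.\tag{3}
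$$

## 4 ANALYSIS OF THE OPTIMAL RISK

### 4.1 Risk Analysis of a General Schedule

**Theorem 1 (Exact optimal risk).** *For every schedule, the equations*
$$
s(J)=\sum_{k:\,J_k\neq\emptyset}w_k\,\phi\big(s(J_k)\big),\tag{4}
$$
*indexed by the nonempty downward closed sets $J\subseteq\mathcal F$, have a unique nonnegative solution. Every sequence of $B$-bit procedures with $B\le p^{1+o(1)}$ satisfies*
$$
\liminf_{n\to\infty}\mathcal R(\hat\gamma)\ \ge\ R\big(s(\mathcal F)\big).
$$
*If also $B/(p\log p)\to\infty$, the infimum of the risk over $B$-bit procedures converges to $R(s(\mathcal F))$.*

In (4), cell $k$ contributes as if its noise variance were $\sigma^2+R(s(J_k))$. The added term is the risk attainable from the fits that read cell $k$, together with their predecessors.

Call $\mathcal P=R(s(\mathcal F))-R(s_*)$ the *price* of the schedule. Draw cells $k_1,k_2,\dots$ independently with probabilities $(w_k)$. Let $\ell\in\{0,1,\dots,\infty\}$ be the length of the longest traceable prefix. Throughout, $\asymp$ hides positive constants depending only on $(c,b,\nu,\sigma)$.

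**Theorem 2 (Price of splitting).** *Uniformly over all schedules,*
$$
\mathcal P\asymp\mathbb E\,\theta^{\ell}.
$$
*The price is zero if and only if some fit reads the entire sample.*

All proofs are in the Supplementary Materials.

### 4.2 Implications for Cross-Fitting

**Corollary 1 (Folds, repetitions and orders).**

*(a) For $K$-fold cross-fitting,*
$$
\mathcal P\asymp\binom{K/\theta}{K}^{-1}\asymp\sqrt K\,\Big(\theta(1-\theta)^{(1-\theta)/\theta}\Big)^{K}.
$$

*(b) For two-fold cross-fitting repeated on $M\ge2$ independent splits,*
$$
\mathcal P\asymp(M\log M)^{-\log_2(1/\theta)}.
$$
*No choice of $M$ balanced splits improves this order.*

*(c) For reordered calibration with the best choice of $M$ orders,*
$$
\mathcal P\asymp K^{-1}+\theta^{\,j(M)},\qquad j(M)=\max\{j:j!\le M\}.
$$

When $\theta>1/2$, no aggregation of repeated splits approaches the Bayes risk at the Monte Carlo rate $1/M$. Reordering is slower than every negative power of $M$.

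We now return to the schedule of CPCR. Define
$$
s_1=\tfrac12\phi(s_1),\qquad s_2=s_1+\tfrac12\phi(s_2),\qquad s_3=\phi(s_2),\qquad R_i=R(s_i).
$$
Apply Step 1 to the two halves, and write
$$
\operatorname{Cal}_k(u,\lambda)=\arg\min_{\beta}\ n^{-1}\|\tilde y_k-X_k^\top\beta\|^2+\lambda\|\beta-u\|^2.
$$

**Proposition 1 (The best two-fold procedure).** *The optimal limiting risk of two-fold cross-fitting is $R_3$. When $\Sigma_c=I$, set*
$$
\hat\beta_j=\operatorname{Cal}_j(0,c\sigma^2/b),\qquad \hat\beta_{jk}=\operatorname{Cal}_k(\hat\beta_j,c\sigma^2/R_1)\qquad(\{j,k\}=\{1,2\}).
$$
*Then the optimum is attained by*
$$
\hat\gamma=\hat\gamma^{\rm PCR}+V\Big[\frac{R_3}{R_2}(\hat\beta_{12}+\hat\beta_{21})-\frac{R_3}{R_1}(\hat\beta_1+\hat\beta_2)\Big].\tag{5}
$$

Compared with CPCR, the first stage also fits the background directions, and the first-stage fits receive negative weight at the end.

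## 5 AN EXACTLY SOLVABLE EXAMPLE

Let $\Sigma_c=I$ and $c>1$, and send $\sigma\downarrow0$ after $n\to\infty$. Then $\phi(s)$ increases locally uniformly to $1/b+s/c$. The solutions of (4) stay bounded, and the limiting linear system is a contraction. Iterating it gives
$$
R(s(\mathcal F))\ \longrightarrow\ \frac{b}{\mathbb E\sum_{j=0}^{\ell}c^{-j}}.\tag{6}
$$

For two folds, a word is traceable exactly when it changes letter at most once. Hence $\mathbb P(\ell\ge j)=j2^{1-j}$ for $j\ge1$.

The bias of CPCR in Theorem 1 of Wu et al. is $\frac b2(\tau(Q^2)+\tau(Q)^2)$. Here $Q=\lambda(\hat\Sigma_1+\lambda I)^{-1}$, $\hat\Sigma_1$ is a half-sample covariance, and $\tau$ is the limiting normalized trace. As $\lambda\downarrow0$, $Q$ decreases to a projection of normalized trace $1-1/(2c)$. The variance vanishes with $\sigma$ at each fixed $\lambda$. This gives the following comparison.

| Procedure | Limiting risk divided by $b$ | As $c\downarrow1$ |
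|---|---|---|
| CPCR with the best penalty | $(2c-1)(4c-1)/(8c^2)$ | $3/8$ |
| Best two-fold procedure | $(2c-1)^2/(4c^2+1)$ | $1/5$ |
| No splitting | $(c-1)/c$ | $0$ |

As $c\downarrow1$, (6) becomes $b/(1+\mathbb E\ell)$. For $K$ folds, Section C.3 gives $1+\mathbb E\ell=K/(K-1)+K\sum_{i\le K}1/i$, which exceeds $30.4$ at $K=10$. For any $M$ two-fold splits, a union bound gives $\mathbb E\ell\le28+30M2^{-27}$. In this limit, matching the best use of one ten-fold cross-fit therefore takes more than six million two-fold repetitions.

## 6 DISCUSSION AND CONCLUSION

The optimal risk of a splitting schedule is determined by which sequences of samples can be read along a chain of fits. This separates the removable part of the risk of CPCR from the part imposed by its schedule.

The results concern Gaussian linear regression and schedules held fixed as $n\to\infty$. The lower bound remains valid when $\Sigma$ is unknown, but our attaining estimator uses $\Sigma$. The number of words in (3) also grows quickly with the accuracy required. Finally, $O(p^2\log p)$ bits suffice to forward the data, and we have not determined the optimum for general schedules between that budget and $p^{1+o(1)}$.

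# Supplementary Materials

Section A states the standard results we use. Section B proves six lemmas, and Section C proves the main results. Constants $C$ depend only on the model and, where indicated, on a word length or the depth $h$. They never depend on the mesh $\eta$.

## A RANDOM MATRIX THEORY

**Gaussian concentration** (Ledoux, 2001). If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then
$$
\mathbb Ee^{f-\mathbb Ef}\le e^{L^2/2},\qquad \mathbb P(f>\operatorname{med}f+t)\le e^{-t^2/(2L^2)}.
$$
We also use the standard bound $\mathbb P(\|X_k\|_{\rm op}>\sqrt d+\sqrt{n_k}+t)\le e^{-t^2/2}$. In particular, all moments of $\|G_k\|_{\rm op}$ are bounded.

**Asymptotic freeness** (Voiculescu, 1991; Collins and Śniady, 2006). Let $\mathcal D$ be the algebra of matrices $f(\Gamma)$, where $f$ is a fixed continuous real function. For each $k$, consider the algebra generated by polynomials and bounded continuous functions of $S_k$. For every product $P$ of elements of these $K+1$ algebras, the limit $\tau(P)=\lim d^{-1}\mathbb E\operatorname{tr}P$ exists. Call $P$ *centered* if $\tau(P)=0$. A product of centered elements in which neighbors belong to different algebras is centered.

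**Marchenko–Pastur law.** We have $\tau(G_k)=0$ and $\tau(G_k^2)=cw_k$. For $\lambda>0$, the number $m=\tau((S_k+\lambda I)^{-1})$ is the unique positive solution of
$$
1/m=\lambda+w_k/(1+cm).\tag{7}
$$

## B ADDITIONAL LEMMAS

Put $\beta=\Sigma_c^{1/2}V^\top\gamma^*$. The *background model* has data
$$
y_k^\circ=X_k^\top\beta+\epsilon_k,\qquad \beta\sim N(0,\Gamma/n),
$$
together with the standard Gaussian matrices $X_k$. Its risk is $\mathbb E\|\hat\beta-\beta\|^2$. Here $\epsilon_k$ is the noise vector of cell $k$, and we write $z_k=X_k\epsilon_k/n$. Lemma 6 reduces the original problem to this model.

**Lemma 1 (Pointer jumping for matrices).** *Let $Z_1,\dots,Z_L$ be independent standard Gaussian vectors. Let $H_l=H_l(Z_l)\in\mathbb R^{d\times d}$ have mean zero, satisfy $\|H_l\|_{\rm op}\le1$, and be $d^{-1/2}$-Lipschitz in Frobenius norm. Players $1,\dots,L$ act in order, and player $l$ sees $(Z_j)_{j\ne l}$ and all earlier messages. The first $L-1$ players send $B$ bits each, and the last outputs a square-integrable $T\in\mathbb R^d$. For every fixed unit vector $u$,*
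$$
\big(\mathbb E\langle T,H_L\cdots H_1u\rangle\big)^2\le C_L\,\frac{B+1}{d^{1+1/L}}\ \mathbb E\|T\|^2.
$$

*Proof.* Let $\delta_\rho(W)$ be the Frobenius distance from $W$ to the operator-norm ball of radius $\rho$. We prove the following claim by induction on $L$.

For all $\rho,\alpha>0$ there is $a=a(L,\rho,\alpha)$ with this property. Let $m,q$ be positive integers with $mq^{L-1}\le d$, let $W\in\mathbb R^{d\times m}$ be fixed, and let the protocol output $T\in\mathbb R^{d\times m}$. Then
$$
Y:=d\langle T,H_L\cdots H_1W\rangle-ad\|T\|_F^2
$$
satisfies
$$
\log\mathbb Ee^Y\le\alpha d\,\delta_\rho(W)^2+(L-1)(B+1)/q.\tag{8}
$$
Write $W=W_0+W_1$, where $\|W_0\|_{\rm op}\le\rho$ and $\|W_1\|_F=\delta_\rho(W)$.

*Base case.* For $L=1$, the output $T$ is constant. Gaussian concentration gives
$$
\log\mathbb Ee^{d\langle T,H_1W_0\rangle}\le d\rho^2\|T\|_F^2/2.
$$
Also $\langle T,H_1W_1\rangle\le\alpha\|W_1\|_F^2+\|T\|_F^2/(4\alpha)$. So $a=\rho^2/2+1/(4\alpha)$ works.

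*Removing the first player.* Let $L\ge2$. Put $\alpha'=\min\{\alpha/2,1/(8\rho^2)\}$ and $a=a(L-1,8\rho,\alpha')$. Run the protocol on $q$ independent copies of $Z_1$, keeping the same $Z_2,\dots,Z_L$. By Jensen's inequality,
$$
(\mathbb Ee^Y)^q\le\mathbb E(\mathbb E_{Z_1}e^Y)^q=\mathbb E\exp\sum_{j=1}^qY^{(j)}.
$$
The first message is the same in all $q$ runs. Bound the last exponential by the sum, over all $2^B$ strings, of its value when that string replaces the first message.

Fix such a string and condition on the copies of $Z_1$. The remaining players form an $(L-1)$-player protocol with $qB$-bit messages. Its output is $[T^{(1)},\dots,T^{(q)}]$, and its starting matrix is
$$
W'=[H_1^{(1)}W,\dots,H_1^{(q)}W].
$$
The induction hypothesis gives
$$
(\mathbb Ee^Y)^q\le2^Be^{(L-2)(B+1)}\ \mathbb E\exp\big(\alpha'd\,\delta_{8\rho}(W')^2\big).\tag{9}
$$

*Controlling the new starting matrix.* Form $W_0'$ and $W_1'$ from $W_0$ and $W_1$ in the same way. Since $\|W_1'\|_F^2\le q\,\delta_\rho(W)^2$,
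$$
\delta_{8\rho}(W')^2\le2\delta_{8\rho}(W_0')^2+2q\,\delta_\rho(W)^2.
$$
The matrix $W_0'$ has mean zero, has at most $d$ columns, and is $\rho/\sqrt d$-Lipschitz in the copies. Thus $\mathbb P(x^\top W_0'x'>4\rho)\le e^{-8d}$ for unit vectors $x,x'$. Two $1/4$-nets, each of size at most $9^d$, give
$$
\mathbb P(\|W_0'\|_{\rm op}>8\rho)\le81^de^{-8d}<1/2.
$$
So $\delta_{8\rho}(W_0')$ is $\rho/\sqrt d$-Lipschitz with median zero. Integrating its tail yields
$$
\mathbb E\exp\big(d\,\delta_{8\rho}(W_0')^2/(4\rho^2)\big)\le2.
$$
The expectation on the right of (9) is therefore at most $2\exp(q\alpha d\,\delta_\rho(W)^2)$. This proves (8).

Finally, take $W=u$, $\rho=\alpha=1$ and $q=\lfloor d^{1/L}\rfloor$. Apply (8) and Jensen's inequality to the output $tT$:
$$
t\,\mathbb E\langle T,H_L\cdots H_1u\rangle-at^2\,\mathbb E\|T\|^2\le L(B+1)/(qd).
$$
Maximizing over $t\in\mathbb R$ proves the lemma. ∎

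**Lemma 2 (Untraceable words cannot be predicted).** *Let $k_1\cdots k_L$ be an untraceable word with distinct letters, and let*
$$
\xi=D_0G_{k_1}D_1\cdots G_{k_{L-1}}D_{L-1}z_{k_L},\qquad D_i\in\mathcal D.
$$
*If $\hat\beta$ comes from a $p^{1+o(1)}$-bit procedure in the background model and $\mathbb E\|\hat\beta\|^2$ is bounded, then $\mathbb E\langle\hat\beta,\xi\rangle\to0$.*

*Proof.* Put $j_l=k_{L+1-l}$. Define the *level* of a fit $v$ as the largest $l\ge0$ for which there are fits $u_1\le\dots\le u_l\le v$ with $j_i\in A_{u_i}$. Levels are nondecreasing along the partial order. They are at most $L-1$, because the word is untraceable. A fit of level $l-1$ does not read $j_l$, since otherwise it could be appended to its own chain.

Condition on $\beta$, all the noise, the shared randomness, and the matrices $X_k$ of cells outside the word. The matrices $Z_l=X_{j_l}$ remain independent and standard Gaussian, and each determines the data in its cell. Let player $l$ execute all fits of level $l-1$. The last player also computes $\hat\beta$. This is a protocol as in Lemma 1, with messages of $|\mathcal F|B$ bits.

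It remains to truncate. Let $\bar X_k$ be the Frobenius projection of $X_k$ onto the operator-norm ball of radius $2(\sqrt d+\sqrt n)$. Let $\bar G_k$ be $\bar X_k\bar X_k^\top/n$ minus its mean. Write
$$
z_{j_1}=\frac{\sqrt d\,\|\epsilon_{j_1}\|}{n}\,g,\qquad g=\frac{X_{j_1}\epsilon_{j_1}}{\sqrt d\,\|\epsilon_{j_1}\|},
$$
and let $\bar g$ be the projection of $g$ onto the ball of radius $2$.

Projections onto convex sets are $1$-Lipschitz, and $\bar g$ is symmetric. So, for a unit vector $u$ and a large constant $C$, the matrices
$$
H_1=C^{-1}D_{L-1}\bar g u^\top,\qquad H_l=C^{-1}D_{L-l}\bar G_{j_l}\quad(l\ge2)
$$
satisfy the hypotheses of Lemma 1. By Gaussian tail bounds and $n_k/n\to w_k$, replacing $G_k,g$ with $\bar G_k,\bar g$ changes $\xi$ by $o(1)$ in $L^2$. Apply Lemma 1 conditionally, and then use Cauchy–Schwarz and $\mathbb E\|\epsilon_{j_1}\|^2=O(n)$. ∎

For a reduced word $\omega=k_1\cdots k_m$, an *$\omega$-product* is a matrix $P=D_0G_{k_1}D_1\cdots G_{k_m}D_m$ with all $D_i\in\mathcal D$.

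**Lemma 3 (Orthogonality of words).** *Let $P$ be an $\omega$-product and $P'$ an $\omega'$-product. Suppose that $Y=I$, or that the words have equal length, neither ends in $k$, and $Y$ is a polynomial in $G_k$ and elements of $\mathcal D$. Then $\tau(P'^\top PY)=0$ if $\omega\ne\omega'$. If $\omega=\omega'$, then*
$$
\tau(P'^\top PY)=\tau(D_m'D_mY)\prod_{i=1}^m cw_{k_i}\,\tau(D_{i-1}'D_{i-1}).
$$

*Proof.* Consider a product of elements of $\mathcal D$ and one or more centered polynomials, each in a single $G_j$. Call it *separated* if any two successive such polynomials have different indices or have a centered element of $\mathcal D$ as the factor between them. Split its other $\mathcal D$-factors into scalar and centered parts. Freeness then shows that a separated product is centered.

By repeated centering, $Y$ is a linear combination of elements of $\mathcal D$ and separated products involving only the index $k$. Hence $P'^\top PY$ is centered if the first letters of the words differ, or if exactly one word is empty.

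Suppose both words begin with $j$. With $D=D_0'D_0$, expand the middle factor as
$$
G_jDG_j=G_j(D-\tau(D)I)G_j+\tau(D)(G_j^2-cw_jI)+cw_j\tau(D)I.
$$
The first two terms give separated products. The third deletes the first letter of both words. Induction completes the proof. ∎

**Lemma 4 (The scalar recursion).** *The function $\phi$ is increasing, concave and Lipschitz. It has a unique fixed point $s_*$, and $\theta\in(0,1)$. System (4) has a unique nonnegative solution, which satisfies $s(J)\le s_*$. Whether (1) is started from $0$ or from $\infty$ at length $h$,*
$$
\lim_{h\to\infty}\lim_{\eta\to0}s_\emptyset=s(\mathcal F).
$$

*Proof.* The function $R$ is strictly decreasing and has bounded derivatives. Cauchy–Schwarz gives $2R'^2\le RR''$, so $\phi''\le0$. Also $0<\phi(0)\le\phi\le\sigma^{-2}$. Therefore $\phi(s)/s$ decreases strictly from $\infty$ to $0$, and $s=a+w\phi(s)$ has a unique nonnegative solution for all $a,w\ge0$.

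This gives $s_*$, with $0<\theta\le1-\phi(0)/s_*<1$. Since $J_k\subseteq J$, it also solves (4) uniquely, by induction on $|J|$.

Iterate the right side of (4), starting from $0$ or from $\infty$. The iterates $s^{(t)}$ are monotone in $t$ and so converge to the unique solution. Those started from $0$ never exceed $s_*$. Subdividing cells does not change the iterates.

Recursion (1) differs from this iteration by omitting at most one term, of size at most $\eta/\sigma^2$, at each word. Since $\phi$ is Lipschitz, $|s_\omega-s^{(h-|\omega|)}(\mathcal F_\omega)|\le C_h\eta$ for $|\omega|<h$. ∎

We now define vectors on the tree of traceable reduced words. At length $h$ use either the *null boundary* $(s_\omega,e_\omega)=(0,\beta)$ or the *oracle boundary* $(s_\omega,e_\omega)=(\infty,0)$. At smaller lengths use (1) and
$$
e_\omega=\Lambda_\omega\Big[\Gamma^{-1}\beta-\sum_{k\in N(\omega)}\phi_{\omega k}\,(G_ke_{\omega k}+z_k)\Big].\tag{10}
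$$
Note that $\Lambda_\omega\Gamma^{-1}=(I+s_\omega\Gamma)^{-1}$ belongs to $\mathcal D$.

**Lemma 5 (Second moments).** *For either boundary, both $\mathbb E\|e_\emptyset\|^2$ and $\mathbb E\langle\beta,e_\emptyset\rangle$ converge to $R_\emptyset$.*

*Proof.* For an $\omega$-product $P$, call $P\beta$ a *signal term* with word $\omega$. If $\omega k$ is reduced, call $Pz_k$ a *noise term* with word $\omega k$.

Signal terms are orthogonal in $L^2$ to noise terms. Noise terms with different last letters are orthogonal to each other. The remaining inner products are
$$
\mathbb E\langle P'\beta,P\beta\rangle\to c\,\tau(P'^\top P\Gamma),\qquad
\mathbb E\langle P'z_k,Pz_k\rangle\to c\sigma^2\,\tau\big(P'^\top P(G_k+w_kI)\big).
$$
In the second expression $\tau(P'^\top PG_k)=0$, because the word of $PG_k$ ends in $k$ and that of $P'$ does not. Lemma 3 now gives two facts.

1. Terms with different words are asymptotically orthogonal.
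2. If $u$ is a sum of terms whose words do not begin with $k$, then for $D\in\mathcal D$,
$$
\mathbb E\langle G_ku+z_k,\ D(G_ku+z_k)\rangle=cw_k\tau(D)\big(\mathbb E\|u\|^2+\sigma^2\big)+o(1).
$$

We claim that $\mathbb E\|e_\omega\|^2\to R_\omega$. This holds at length $h$. At smaller lengths, the two facts and backward induction give
$$
\mathbb E\|e_\omega\|^2\to c\,\tau(\Lambda_\omega^2\Gamma^{-1})+c\,\tau(\Lambda_\omega^2)\sum_{k\in N(\omega)}w_k\phi_{\omega k}^2(R_{\omega k}+\sigma^2).
$$
The sum equals $s_\omega$, so the limit is $c\,\tau(\Lambda_\omega)=R_\omega$.

Only the empty word contributes to the limit of $\mathbb E\langle\beta,e_\emptyset\rangle$, and its contribution is $c\,\tau(\Lambda_\emptyset)=R_\emptyset$. ∎

**Lemma 6 (Removing the principal subspace).** *Every procedure in the original model yields one in the background model with the same schedule and budget, and no larger risk. Conversely, the risks of (3) and (5) differ by $o(1)$ from the background risks of the same formulas with $y_k^\circ$ in place of $\tilde y_k$.*

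*Proof.* Put $\zeta=\Sigma_s^{1/2}U^\top\gamma^*$. The original risk is $\mathbb E\|\hat\zeta-\zeta\|^2+\mathbb E\|\hat\beta-\beta\|^2$. The vector $\zeta$ and the scores $U^\top x_i$ are independent of the background model. They can be generated from shared randomness, which proves the first statement.

For the converse, least squares on the scores in cell $k$ gives
$$
\mathbb E\|\hat\zeta-\zeta\|^2=(\sigma^2+\mathbb E\|\beta\|^2)\,\frac r{n_k-r-1}\to0.
$$
Also $\tilde y_k=(I-\Pi_k)y_k^\circ$, where $\Pi_k$ is a uniformly random projection of rank $r$, independent of the background model. Since $r/n_k\to0$, all moments of $\|X_k\Pi_ky_k^\circ/n\|$ tend to zero. Both background estimators are linear in the vectors $X_k\tilde y_k/n$, with coefficient matrices whose norms have bounded moments. Hölder's inequality finishes the proof. ∎

## C MAIN THEOREMS

### C.1 Proof of Theorem 1

Lemma 4 gives existence and uniqueness in (4). By Lemma 6, we may work in the background model.

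**Upper bound.** Use the null boundary and put $\hat\beta_\omega=\beta-e_\omega$. We have
$$
I-\Lambda_\omega\Gamma^{-1}=s_\omega\Lambda_\omega,\qquad X_ky_k^\circ/n=(G_k+w_kI)\beta+z_k.
$$
So (10) becomes
$$
\hat\beta_\omega=\Lambda_\omega\sum_{k\in N(\omega)}\phi_{\omega k}\big(X_ky_k^\circ/n-G_k\hat\beta_{\omega k}\big),
$$
with $\hat\beta_\omega=0$ at length $h$. Unrolling gives (3). By Lemma 5, its risk tends to $R_\emptyset$. By Lemma 4, this can be made arbitrarily close to $R(s(\mathcal F))$.

For fixed $h$ and subdivision, each fit sends a bounded number of vectors. Round their whitened coordinates to $p^{-2}\mathbb Z\cap[-p^2,p^2]$, which takes $O(p\log p)$ bits. Rounding changes a vector $u$ by at most $p^{-1}+\|u\|\mathbf 1\{\|u\|>p^2\}$. The moment bounds of Section A and induction along each chain show that the final error is $o(1)$ in $L^2$.

**Lower bound.** Use the oracle boundary. We show that no admissible $\hat\beta$ correlates with $e_\emptyset$. Passing to a subsequence, we may assume that the risk is at most $R(0)+1$, so that $\mathbb E\|\hat\beta\|^2\le C$.

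Write $u\equiv u'$ if $u-u'$ has conditional mean zero given all the data. This relation is preserved under multiplication by matrices that are functions of the design. It implies $\mathbb E\langle\hat\beta,u\rangle=\mathbb E\langle\hat\beta,u'\rangle$. The normal equations for the Gaussian posterior mean state that
$$
\Gamma^{-1}\beta\equiv\sigma^{-2}\sum_kz_k.\tag{11}
$$

Consider a reduced word $\omega$ of length at most $h$, with last letter $k$, whose proper prefixes are traceable. If $\omega$ is untraceable, put $\Delta_\omega=\sigma^{-2}z_k$. Otherwise put
$$
\Delta_\omega=\sigma^{-2}z_k-\phi_\omega(G_ke_\omega+z_k)=\phi_\omega\big(\sigma^{-2}R_\omega z_k-G_ke_\omega\big).
$$
The oracle boundary makes $\Delta_\omega=0$ for traceable words of length $h$.

Substituting (11) into (10) gives $e_\emptyset\equiv\Lambda_\emptyset\sum_j\Delta_j$. For traceable $\omega$ with $1\le|\omega|<h$, it gives
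$$
e_\omega\equiv\Lambda_\omega\Big(\sigma^{-2}z_k+\sum_{j\ne k}\Delta_{\omega j}\Big),
$$
and hence
$$
\Delta_\omega\equiv-\phi_\omega G_k\Lambda_\omega\sum_{j\ne k}\Delta_{\omega j}-\sigma^{-2}\phi_\omega(G_k\Lambda_\omega-R_\omega I)z_k.
$$

Let $\mathcal U$ be the set of untraceable reduced words of length at most $h$ whose proper prefixes are traceable. Let $\mathcal T$ be the set of traceable reduced words of lengths $1,\dots,h-1$. Formula (2) involves only proper prefixes, so it defines $P_\omega$ on both sets. Unrolling yields
$$
\sigma^2e_\emptyset\equiv\sum_{\omega\in\mathcal U}P_\omega z_k-\sum_{\omega\in\mathcal T}\phi_\omega P_\omega(G_k\Lambda_\omega-R_\omega I)z_k,\tag{12}
$$
where $k$ denotes the last letter of $\omega$. We treat three groups of terms, using $\phi_\omega\le\sigma^{-2}$ and $\|\Lambda_\omega\|_{\rm op}\le\|\Gamma\|_{\rm op}$ throughout.

*Words in $\mathcal U$ with distinct letters.* Their number does not depend on $n$. By Lemma 2, each has vanishing expected inner product with $\hat\beta$.

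*Words in $\mathcal U$ with a repeated letter.* These are asymptotically orthogonal noise terms. By Lemma 3, the term with word $k_1\cdots k_m$ has limiting second moment at most $C^m\prod_iw_{k_i}$. A word of $m$ independent letters contains a repetition with probability at most $m^2\eta$. So the sum of these terms has limiting second moment at most $C_h\eta$.

*Words in $\mathcal T$.* We have
$$
(G_k\Lambda_\omega-R_\omega I)z_k=X_kE_\omega\epsilon_k/n-w_k\Lambda_\omega z_k,\qquad E_\omega=X_k^\top\Lambda_\omega X_k/n-R_\omega I.
$$
In $L^4$, the off-diagonal entries of the $n_k\times n_k$ matrix $E_\omega$ are $O(n^{-1/2})$, and its diagonal entries are $o(1)$. Therefore
$$
\mathbb E\|X_kE_\omega\epsilon_k/n\|^2\le\frac{\sigma^2}{n^2}\,\mathbb E\big[\|X_k\|_{\rm op}^2\|E_\omega\|_F^2\big]\le Cw_k^2+o(1).
$$
The same bound holds for $w_k\Lambda_\omega z_k$.

Now fix a length $m$. Terms with different last letters are orthogonal. For two words $\omega,\omega'$ with the same last letter $k$, apply Lemma 3 to $P_\omega$ and $P_{\omega'}$ with
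$$
Y=(G_k\Lambda_\omega-R_\omega I)\,S_k\,(G_k\Lambda_{\omega'}-R_{\omega'}I)^\top.
$$
Distinct words again give asymptotically orthogonal terms, and each term has limiting second moment at most $C^mw_{k_m}\prod_iw_{k_i}$. Sum over words, and use the triangle inequality over lengths. The second sum in (12) then has limiting second moment at most $C_h\eta$.

Together, the three estimates give
$$
\limsup|\mathbb E\langle\hat\beta,e_\emptyset\rangle|\le C_h\sqrt\eta.
$$
Finally, $\|\beta-\hat\beta\|^2\ge2\langle\beta-\hat\beta,e_\emptyset\rangle-\|e_\emptyset\|^2$. By Lemma 5,
$$
\liminf\mathbb E\|\beta-\hat\beta\|^2\ge R_\emptyset-2C_h\sqrt\eta.
$$
Let $\eta\to0$ and then $h\to\infty$. Lemma 4 completes the proof. ∎

### C.2 Proof of Theorem 2

Define $\ell(J)$ as $\ell$, but using only the fits in $J$. It equals $0$ if $J_{k_1}=\emptyset$. Otherwise it equals $1+\ell(J_{k_1})$, with the latter computed from the remaining letters.

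By concavity, $s_*-\phi(s)\ge\theta(s_*-s)$. A cell with $J_k=\emptyset$ contributes $w_ks_*$ to $s_*-s(J)$. Induction on $t$ in (4) therefore gives
$$
s_*-s(J)\ge s_*\,\mathbb E\big[\theta^{\ell(J)}\mathbf 1\{\ell(J)<t\}\big].
$$
In the other direction, induction and Jensen's inequality give
$$
s(J)\ge\mathbb E\,\phi^{\circ(\ell(J)\wedge t)}(0).
$$

Put $g_t=s_*-\phi^{\circ t}(0)$. Concavity gives $g_{t+1}\le(1-\phi(0)/s_*)g_t$, so $\sum_tg_t<\infty$. Taylor's theorem gives $g_{t+1}\le\theta g_t(1+Cg_t)$, and hence $g_t\le C\theta^t$. Letting $t\to\infty$,
$$
s_*\,\mathbb E\theta^\ell\le s_*-s(\mathcal F)\le C\,\mathbb E\theta^\ell.
$$
Since $|R'|$ is bounded above and away from zero on $[0,s_*]$, the first claim follows.

If some fit reads every cell, then $\ell=\infty$. Otherwise, a tracing chain must descend strictly within each block $12\cdots K$. The word made of $|\mathcal F|$ such blocks is then untraceable, so $\mathbb E\theta^\ell>0$. ∎

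### C.3 Proof of Corollary 1

**(a)** A word is traceable exactly when, for some $k$, it is a possibly empty run of $k$ followed by a word avoiding $k$. Equivalently, the part after its initial run misses some letter.

Thus $\ell=N_0+N_1-1$. Here $N_0$ is the length of the initial run, which is geometric with success probability $1-1/K$. The variable $N_1$ is an independent coupon-collector time for $K$ letters. Hence
$$
\mathbb E\theta^\ell=\frac{K-1}{K-\theta}\prod_{i=1}^K\frac{\theta i}{K-\theta(K-i)}=\frac{K-1}{K-\theta}\binom{K/\theta}K^{-1}.
$$
Stirling's formula gives the second expression.

For the remaining parts we use, for any $j\ge1$,
$$
\mathbb E\theta^\ell\le\theta^j+\sum_{i=1}^j\theta^{i-1}\,\mathbb P(\ell<i).\tag{13}
$$

**(b)** One balanced split traces a random word of length $i\ge1$ with probability $a_i=i2^{1-i}$. We have $a_1=a_2=1$, and $a_i/a_{i+1}\ge4/3$ for $i\ge2$. Let $j$ be the largest index with $Ma_j\ge1$. Then $j=\log_2(M\log M)+O(1)$.

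For any $M$ splits, $\mathbb P(\ell\ge j+4)\le Ma_{j+4}<1/2$. So $\mathbb E\theta^\ell\ge\theta^{j+3}/2$.

For independent splits, $\ell\ge2$, and for $2\le i\le j$,
$$
\mathbb P(\ell<i)=(1-a_i)^M\le\exp\big(-(4/3)^{j-i}\big).
$$
Then (13) gives $\mathbb E\theta^\ell\le C\theta^j$.

**(c)** Write $j=j(M)$. No word $kk'k$ with $k\ne k'$ is traceable, so $\mathbb E\theta^\ell\ge\theta^2/(2K)$.

Put $i=j+3$. If $K<i^2$, then $1/K\ge C^{-1}\theta^j$, and the lower bound follows. If $K\ge i^2$, note that each order traces $\binom{K+i-1}i$ words of length $i$. Therefore
$$
\mathbb P(\ell\ge i)\le M(1+i/K)^i/i!\le e/12,
$$
and $\mathbb E\theta^\ell\ge\theta^{j+2}/2$.

For the upper bound, choose the $M$ orders independently and uniformly. One order traces a given word of $i$ distinct letters with probability $1/i!$. Averaging over the orders, for $1\le i\le j$,
$$
\mathbb P(\ell<i)\le i^2/K+e^{-M/i!}\le i^2/K+\exp(-2^{j-i}).
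$$
By (13), the average of $\mathbb E\theta^\ell$ is at most $C(1/K+\theta^j)$. Some choice of orders does at least as well. ∎

### C.4 Proof of Proposition 1

Label the fits $a_1<b_2$ and $a_2<b_1$, where the subscript is the fold read. Then
$$
\mathcal F_1=\{a_1,a_2,b_1\},\qquad \mathcal F_{12}=\{a_2\},\qquad \mathcal F_{121}=\emptyset.
$$
By (4) and symmetry, $s(\mathcal F_{12})=s_1$, $s(\mathcal F_1)=s_2$ and $s(\mathcal F)=s_3$. Theorem 1 gives the first claim.

Now let $\Sigma_c=I$, and use Lemma 6 to pass to the background model. Since $1/R(s)=1/b+s/c$ and $s_3=2(s_2-s_1)$,
$$
1/R_3=1/b+2(1/R_2-1/R_1).\tag{14}
$$
Put
$$
\lambda_0=c\sigma^2/b,\quad \lambda_1=c\sigma^2/R_1,\quad Q_k=\lambda_0(S_k+\lambda_0I)^{-1},\quad Q_k'=\lambda_1(S_k+\lambda_1I)^{-1}.
$$
Equation (7) gives $\tau(Q_k)=R_1/b$ and $\tau(Q_k')=R_2/R_1$. The errors $f_j=\beta-\hat\beta_j$ and $f_{jk}=\beta-\hat\beta_{jk}$ are
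$$
f_j=Q_j(\beta-z_j/\lambda_0),\qquad f_{jk}=Q_k'(f_j-z_k/\lambda_1).
$$
Thus
$$
\mathbb E\|f_j\|^2\to b\,\tau\big(Q_j^2(I+S_j/\lambda_0)\big)=b\,\tau(Q_j)=R_1.
$$
The pair $(f_j,\beta)$ is independent of $(X_k,\epsilon_k)$, and $S_k$ is rotationally invariant. The same calculation gives $\mathbb E\|f_{jk}\|^2\to R_2$ and $\mathbb E\langle f_{jk},f_j\rangle\to R_2$.

Define
$$
u_k=\frac{f_{jk}}{R_2}-\frac{f_j}{R_1}=N_kf_j-\frac{Q_k'z_k}{\lambda_1R_2},\qquad N_k=\frac{Q_k'}{R_2}-\frac I{R_1}.
$$
Then $\tau(N_k)=0$. It follows that $\mathbb E\|u_k\|^2\to1/R_2-1/R_1$ and $\mathbb E\langle u_k,\beta\rangle\to0$.

The limit of $\mathbb E\langle u_1,u_2\rangle$ is a linear combination of
$$
\tau(Q_2N_1N_2Q_1),\qquad \tau(N_2Q_1S_1Q_1'),\qquad \tau(N_1Q_2S_2Q_2').
$$
All three vanish by freeness, after splitting the factors other than $N_1,N_2$ into scalar and centered parts.

By (14), the background error of (5) equals $R_3(\beta/b+u_1+u_2)$. Its second moment therefore tends to
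$$
R_3^2\big(1/b+2/R_2-2/R_1\big)=R_3.\qquad\blacksquare
$$
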